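# The Price of Not Overwriting: Lower Bounds on the Error Floor of Self-Distillation in Continual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy self-distillation (SD) can teach a model new reasoning tasks without damaging old ones. Uemura and Suzuki (2026) proved this for a softmax policy on a directed acyclic graph, up to an error floor $O(KM\epsilon_1)$ inherited from pre-training. They suggested that hints against wrong directions might lower this floor. We determine how far it can be lowered. Our lower bounds hold for every method whose updates lie along the current task's input, including SD with any hint or teacher. We obtain three results. (i) The minimax floor is $\Theta(K\epsilon_1)$. Dividing it by $\kappa$ on new tasks can force an old task's error up to $\epsilon_1^{(1+o(1))/\kappa}$, already with three tasks. (ii) For $L$ tasks and clusters of depth $D$, negative hints divide the floor by $\kappa$ and raise it on old tasks by a factor $\kappa^\beta$. The optimal exponent $\beta$ is $\Theta(D\varphi^L)$, where $\varphi$ is the golden ratio, and $\Theta(D\sqrt L)$ for inputs of comparable norm. (iii) Even at depth one, a 1% gain on each of $\log_\varphi\log(1/\epsilon_1)+O(1)$ tasks can force the loss of the first task.

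## 1 Introduction

In on-policy self-distillation, a model learns from a copy of itself that has been shown a hint. Experiments indicate that this causes less forgetting than supervised fine-tuning (SFT) (Shenfeld et al., 2026; Hübotter et al., 2026).

Uemura and Suzuki (2026) explained the difference in a graph model of chain-of-thought (CoT) reasoning. Reasoning states form $K$ clusters, each with at most $M$ useful exits per task. Pre-training routes the model to a useful exit except with probability $\epsilon_1$, and post-training must teach the difficult transitions between clusters. Their hints change only those transitions. SD therefore forgets nothing, but it also keeps the routing errors, and its guarantee stops at an error of $O(KM\epsilon_1)$. SFT removes these errors and can forget.

After their Theorem 1, the authors interpret this floor as a trade-off between accuracy and retention. They also suggest that hints discouraging wrong directions might reduce it. An analysis of two particular algorithms cannot show whether the trade-off is unavoidable. The task inputs are linearly independent, so a single parameter can solve all tasks to any accuracy. The question is whether a better hint, teacher or schedule can reach such a parameter sequentially.

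Three inputs show the obstruction:
$$x_1=(1,1,1),\qquad x_2=(1,1,0),\qquad x_3=(0,1,1).$$
Training on task $t$ adds a multiple of $x_t$ to a weight vector. Let $w_t$ be the accumulated change. Whatever multiples are chosen,
$$\langle x_1,w_3\rangle=\tfrac12\langle x_2,w_2\rangle+\langle x_3,w_3\rangle .$$
The final logit of task 1 is thus fixed by what tasks 2 and 3 achieved during their own training. If they need one branch and task 1 needs the other, their gains push task 1 below its pre-trained routing accuracy. Training task 1 harder beforehand does not help.

**Summary of contributions.**

- We prove that $\Theta(K\epsilon_1)$ is the minimax error (Theorem 1 and Corollary 1). The factor $M$ can be removed and the factor $K$ cannot. A floor first appears at three tasks (Proposition 1).
- We analyze SD with negative hints on every instance of the model, and bound its cost to old tasks (Theorem 2).
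- We show that this cost has the optimal exponent up to constant factors, jointly in the depth and the number of tasks (Theorem 3 and Corollary 2).

The lower bounds use fixed task sequences that the learner may know in advance. They allow unlimited data, computation and training time.

### 1.1 Related work

**Self-distillation and forgetting.** The closest work is Uemura and Suzuki (2026), whose model builds on Kim et al. (2025). We use their assumptions, gradient formula and monotonicity argument. Balasubramanian and Kasiviswanathan (2026) study forgetting under specific objectives in a mixture model. Wang et al. (2026) relate forgetting under SD to excess KL drift. Zhu et al. (2025) and Pei et al. (2026) study negative feedback for reasoning.

**Lower bounds in continual learning.** Evron et al. (2022, 2023) describe continual linear regression and classification as successive projections, and construct bad task sequences for those procedures. Our Lemma 1 is the adjoint form of that projection recursion. We let the learner choose its targets freely and control the signs of the resulting coefficients, so that one sequence defeats a whole class of algorithms. Knoblauch et al. (2020), Chen et al. (2022) and Xu (2027) bound the memory needed for retention. Störk (2026) derives a floor for tasks that disagree on a shared feature direction. Our tasks are jointly solvable, and the obstruction comes from the available update directions.

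## 2 Problem Setup

### 2.1 Continual learning on a CoT graph

We recall the model of Uemura and Suzuki (2026). A finite directed acyclic graph $(V,E)$ is partitioned into $K$ clusters. A node is a *boundary* if it has an edge to another cluster, and is *interior* otherwise. Inter-cluster edges end at interior nodes, and a node has at most one edge into each other cluster.

Task $\ell\in\{1,\dots,L\}$ has an input $x_\ell\in\{0,1\}^d$, an interior start, and its own terminal cluster, which has no exit. The inputs are linearly independent. A rollout follows
$$\pi_{\mathbf W}(v\mid u,x)\propto\exp(x^\top\mathbf We_{u,v}),\qquad \mathbf W\in\mathbb R^{d\times|E|},$$
where $e_{u,v}$ is the one-hot vector of the edge $(u,v)$.

A path from a task's start to its terminal cluster is *correct*, and every task has one. Inter-cluster edges on correct paths are the task's *correct transitions*. Their sources are its *valid boundaries*, of which each cluster has at most $M$. Their endpoints, together with the start, are its *relevant starts*.

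**Assumption 1 (compatible transitions).** A task has at most one correct transition at each boundary. If two tasks with non-orthogonal inputs both have one there, the two transitions coincide.

Stage $t$ trains on task $t$ and produces $\mathbf W^{[t]}$, beginning from a pre-trained $\mathbf W^{[0]}$. We write $\mathrm{err}_\ell^t$ for the probability that a rollout of task $\ell$ under $\mathbf W^{[t]}$ misses its terminal cluster.

### 2.2 Pre-training and fine-tuning

**Assumption 2 (pre-trained routing).** Fix a task and a relevant start outside its terminal cluster. Under $\mathbf W^{[0]}$, the rollout reaches a boundary almost surely. The first boundary is invalid with probability at most $\epsilon_1<1/2$, and each valid boundary of the cluster comes first with probability $\Omega(1/M)$. Every inter-cluster edge has probability $\Theta(\epsilon_2)$ under every task input.

We have absorbed the constant of the original assumption into $\epsilon_1$. An *instance* is a graph, a task sequence and a pre-trained parameter satisfying both assumptions. Its *depth* $D$ is the largest possible number of steps from a relevant start to the first boundary. Its *norm ratio* is $\rho=\max_{s,t}\|x_s\|^2/\|x_t\|^2$.

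**Fine-tuning methods.** A *span learner* is any procedure whose checkpoints satisfy
$$\mathbf W^{[t]}-\mathbf W^{[t-1]}=x_ta_t^\top\quad\text{for some }a_t\in\mathbb R^{|E|}.\tag{1}$$
The vectors $a_t$ may depend on the whole instance. For randomized learners, our lower bounds hold for every run.

Gradient descent on any function of the current logits $x_t^\top\mathbf W$ satisfies (1). This covers SFT, policy gradient, and SD with arbitrary hints, divergences and stop-gradient teachers. Adam also satisfies (1) if it has no weight decay and is reset between tasks, because rows in the support of $x_t$ receive identical gradients and other rows receive none.

Replay and projection against stored inputs fall outside (1). Some such restriction is necessary, since updates orthogonal to all earlier inputs can remove the error entirely.

## 3 Main results

Fix $z\in\mathbb R^{|E|}$, and put
$$w_t=(\mathbf W^{[t]}-\mathbf W^{[0]})z,\qquad \Delta_\ell^t=\langle x_\ell,w_t\rangle .$$
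For $z=e_{u,v}-e_{u,v'}$, the number $\Delta_\ell^t$ is the change in task $\ell$'s log-odds of $v$ against $v'$ after stage $t$.

**Lemma 1 (transfer identity).** *Given $x\in\mathbb R^d$, set $r_L=x$ and, for $t=L,\dots,1$,*
$$c_t=\frac{\langle x_t,r_t\rangle}{\|x_t\|^2},\qquad r_{t-1}=r_t-c_tx_t.\tag{2}$$
*Then every span learner satisfies $\langle x,w_L\rangle=\sum_{t=1}^Lc_t\Delta_t^t$.*

We call $c_1,\dots,c_L$ the *coefficients of $x$*. They depend only on the inputs. For binary inputs, each step of (2) subtracts the average of the residual $r_t$ on the support of $x_t$.

### 3.1 The error floor

**Theorem 1 (the cost of lowering the floor).** *Let $H\ge1$ be an integer, $\gamma\in(0,1]$ and $H\epsilon_1\le\gamma/6$. There is an instance with $L=2H+1$, $K=4H+2$, $M=1$ and $D=\lceil6\gamma^{-1}\log(1/\epsilon_1)\rceil$ on which, for every $\kappa\ge1$ and every span learner,*
$$\mathrm{err}_t^t\le\frac{H\epsilon_1}{\kappa}\ \text{ for all }t\quad\Longrightarrow\quad\max_\ell\mathrm{err}_\ell^L\ge\epsilon_1^{(1+\gamma)/\kappa}.$$

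On this instance, the original SD has limiting error at most $H\epsilon_1+\epsilon_1^2$ on every learned task. Theorem 1 shows that even the leading constant cannot be improved. For fixed $H$ and small $\epsilon_1$, a 1% gain on each new task forces some old error above $\epsilon_1^{0.996}$, which is far larger than $H\epsilon_1$. A gain by a factor $\omega(\log(1/\epsilon_1))$ forces an old error of $1-o(1)$.

The case $H=1$ uses three tasks, and this is the smallest possible number.

**Proposition 1 (two tasks have no floor).** *On every instance with $L\le2$ and for every $\xi>0$, some span learner has $\mathrm{err}_\ell^t\le\xi$ for all $\ell\le t$.*

### 3.2 Negative hints and forgetting

**Learning with negative hints.** The depth in Theorem 1 grows as $\epsilon_1$ decreases. At bounded depth, a controlled trade is possible.

Let $I_t$ be the set of interior nodes reachable, through interior nodes only, from a relevant start of task $t$ outside its terminal cluster. For $v$ in $I_t$ or on a boundary, let $f_t(v)$ be the pre-trained probability that the first boundary from $v$ is invalid. A boundary counts as its own first boundary. The negative hint gives this event likelihood $1/\kappa$ and its complement likelihood one. Conditioning the frozen pre-trained model on the hint gives the Doob transform
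$$q_t(v\mid u)=\pi_{\mathbf W^{[0]}}(v\mid u,x_t)\frac{\psi_t(v)}{\psi_t(u)},\qquad\psi_t=1-(1-\kappa^{-1})f_t\in[\kappa^{-1},1].\tag{3}$$

*Negative-hint SD* adds the term $D_{\rm KL}(\pi_{\mathbf W}(\cdot\mid u,x_t)\,\|\,q_t(\cdot\mid u))$ to the original SD loss of a rollout at each visited $u\in I_t$. For $\kappa=1$ the added terms have zero gradient throughout training, and the original algorithm is recovered.

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers, and set
$$\Gamma=\min\{F_{L+2}-1,\ \sqrt{\rho L}\}.$$

**Theorem 2 (retention under negative hints).** *Fix an instance, $\kappa\ge1$ and $\delta,\xi>0$. Let the step sizes in each stage satisfy $0<\eta_j\le1/d$ and $\sum_j\eta_j=\infty$. There are stage lengths for which, with probability at least $1-\delta$, negative-hint SD satisfies*
$$\mathrm{err}_t^t\le\frac{K\epsilon_1}{(1-\epsilon_1)\kappa}+\xi,\qquad\mathrm{err}_\ell^t\le K\epsilon_1\kappa^{D\Gamma}+\xi\qquad\text{for all }\ell\le t.$$

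**Corollary 1 (minimax floor).** *The original SD can keep every $\mathrm{err}_\ell^t$ with $\ell\le t$ at most $K\epsilon_1+\xi$, with probability at least $1-\delta$. If $K=4H+2\le\epsilon_1^{-1/2}$ with $H\ge1$, there is an instance on which every span learner has $\max_{\ell\le t}\mathrm{err}_\ell^t\ge K\epsilon_1/24$.*

*Proof.* Use Theorem 2 with $\kappa=1$. For the converse, use Theorem 1 with $\gamma=1$ and $\kappa=4$, noting that $H\ge K/6$ and $\sqrt{\epsilon_1}\ge K\epsilon_1$. ∎

**Optimality of the exponent.** Negative-hint SD uses no knowledge of future tasks. Even so, no span learner improves the order of its exponent.

**Theorem 3 (forced forgetting).** *Fix $L\ge3$, $D\ge1$ and $\kappa>1$, and take one of the following cases:*

1. *$\beta=F_{L-1}+(D-1)(F_{L-3}+1)$, with unrestricted norm ratio;*
2. *$\beta=\frac{D+1}{2}\big(\sqrt L-\frac32\big)$, with norm ratio at most any prescribed $\rho>1$.*

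*For all sufficiently small $\epsilon_1$, there is an instance of depth $D$ with at most $L$ tasks, $K\le L+3$ and $M=1$ on which every span learner satisfies*
$$\mathrm{err}_t^t\le\epsilon_1/\kappa\ \text{ for all }t\quad\Longrightarrow\quad\max_{\ell\le t}\mathrm{err}_\ell^t>\kappa^\beta\epsilon_1.$$
*For $D=1$ and every $\epsilon_1<1/2$, the same premise implies that the final error of task 1 is at least $\kappa^\beta\epsilon_1/(1+\kappa^\beta\epsilon_1)$.*

To compare the two theorems, call $\beta\ge0$ *achievable* for $(L,D,\rho)$ if for each $K$ there is a constant $C$ with the following property. For every $\kappa>1$ and all small enough $\epsilon_1$, each instance whose parameters are at most $L,D,\rho,K$ admits a span learner with
$$\mathrm{err}_t^t\le\epsilon_1/\kappa,\qquad\mathrm{err}_\ell^t\le C\kappa^\beta\epsilon_1\qquad(\ell\le t).$$
The *exchange exponent* $\beta^\star(L,D,\rho)$ is the infimum of the achievable values.

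**Corollary 2 (exchange exponent).** *For $L\ge3$ and $\rho>1$,*
$$F_{L-1}+(D-1)(F_{L-3}+1)\le\beta^\star(L,D,\infty)\le D(F_{L+2}-1),$$
$$\tfrac{D+1}{2}\big(\sqrt L-\tfrac32\big)\le\beta^\star(L,D,\rho)\le D\sqrt{\rho L}.$$

*Proof.* For the upper bounds, take a successful run in Theorem 2 with $4K\kappa$ in place of $\kappa$ and $\xi=\epsilon_1/(2\kappa)$. For the lower bounds, apply Theorem 3 with $\kappa$ large enough to absorb $C$. ∎

At depth one and as $\rho\downarrow1$, the second pair of bounds differs by only $3/2$.

### 3.3 An implication for long task sequences

Let $D=1$, as in the realizability construction and synthetic experiment of Uemura and Suzuki. Fix any $\kappa>1$, such as $1.01$, and put $\lambda=\log(1/\epsilon_1)$.

If $F_{L-1}\ge2\lambda/\log\kappa$, Theorem 3 forces the error of task 1 to at least $1-\epsilon_1$. If $F_{L+2}\le\lambda/(2\log\kappa)$, Theorem 2 keeps every error at most $K\sqrt{\epsilon_1}+\xi$. Catastrophic forgetting therefore becomes unavoidable at
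$$L=\log_\varphi\log(1/\epsilon_1)+O(1).$$
For a fixed norm ratio $\rho>1$, the same comparison gives $L=\Theta(\log^2(1/\epsilon_1))$. At $\kappa=1$, by contrast, SD retains any number of tasks.

**Remark 1 (the experimental inputs).** The synthetic experiment of Uemura and Suzuki uses the four inputs $x_\ell=(\mathbf 1_{32},e_\ell)$. These also lead to a severe trade-off on a suitable graph of depth one. Suppose a span learner keeps every learned task's error at most $\epsilon_1$ and reaches $\epsilon_1/2$ on task 4. Then its first stage must have driven task 1's error at the first branching below $2^{-337}$ (Appendix A.6).

## 4 Conclusion

In the reasoning-graph model, the error floor of SD is the best uniform guarantee available from updates along the current input. Negative hints can trade old-task accuracy for new-task accuracy, and their exponent has optimal order. To remove the floor in the worst case, a method needs better pre-training or other update directions.

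**Future work.** Theorem 2 gives no bound on the stage lengths, and Corollary 2 leaves constant factors open. Our lower bounds are worst-case statements, so the exchange exponent for random inputs is also open.

## Appendix A Constructions and proofs

We write $x_t=\mathbf 1_{A_t}$. By (1), $w_t=w_{t-1}+\alpha_tx_t$ for some scalar $\alpha_t$, and $w_0=0$.

### A.1 Transfer between tasks

**Proof of Lemma 1.** Since $r_{t-1}\perp x_t$,
$$\langle r_t,w_t\rangle=c_t\Delta_t^t+\langle r_{t-1},w_t\rangle=c_t\Delta_t^t+\langle r_{t-1},w_{t-1}\rangle .$$
Sum over $t$. ∎

**Lemma 2 (size of the coefficients).** *The coefficients of any task input, with respect to any subsequence of the tasks, satisfy $\sum_t|c_t|\le\Gamma$.*

*Proof.* Orthogonality gives $\|r_t\|^2=\|r_{t-1}\|^2+c_t^2\|x_t\|^2$. Hence $\sum_tc_t^2\le\rho$, and Cauchy–Schwarz gives $\sum_t|c_t|\le\sqrt{\rho L}$.

For the other bound, let $p,q\ge0$ be the smallest numbers such that all entries of the residual lie in $[-q,p]$. We claim that after $k$ steps of (2),
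$$\max(p,q)\le F_{k+1},\qquad\min(p,q)\le F_k.$$
Initially $(p,q)=(1,0)$. The next coefficient is an average of entries, so it lies in $[-q,p]$. If it is nonnegative, then $p$ does not increase and $q$ becomes at most $p+q\le F_{k+2}$. The negative case is symmetric, which proves the claim.

The $k$th coefficient computed thus has absolute value at most $F_k$, and $F_1+\dots+F_L=F_{L+2}-1$. ∎

**Proof of Proposition 1.** Let $y_t\in\{0,1\}^{|E|}$ indicate the edges of a correct path for task $t$. A span learner can prescribe $x_t^\top(\mathbf W^{[t]}-\mathbf W^{[0]})$ freely. Choose $R^2y_1$ at stage 1 and, if $L=2$, choose $Ry_2$ at stage 2. By Lemma 1, task 1's logits after stage 2 have changed by $c_1R^2y_1+c_2Ry_2$, where
$$c_1=1-\frac{\langle x_1,x_2\rangle^2}{\|x_1\|^2\|x_2\|^2}>0.$$
As $R\to\infty$, each learned task follows its chosen path with probability tending to one at both checkpoints. ∎

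### A.2 Ladder instances

Fix $H,D\ge1$ and linearly independent binary inputs. Give each task a *type* in $\{+,1,\dots,H\}$, with every type used. The graph has three kinds of clusters.

- **Ladders.** Ladder $h\in\{1,\dots,H\}$ has interior nodes $u_{h,1},\dots,u_{h,D}$, called *rungs*, and two boundaries $b_h^-$ and $b_h^+=u_{h,D+1}$. From $u_{h,i}$ the rollout either *stays*, moving to $u_{h,i+1}$, or *leaves*, moving to $b_h^-$. For $h<H$, the boundary $b_h^+$ leads to $u_{h+1,1}$.
- **Sorters.** Each type has a sorter, whose entry node has an edge to one boundary for each task of that type. The boundary $b_h^-$ leads to the entry for type $h$, and $b_H^+$ leads to the entry for type $+$.
- **Terminals.** Each task's sorter boundary leads to its terminal cluster, which is a single node.

Every boundary also has an edge to a dead end in its own cluster. Tasks of type $+$ start at $u_{1,1}$ and must stay at every rung. Tasks of type $h$ start at $u_{h,1}$ and must leave at some rung of ladder $h$. Thus $K=2H+1+L$, $M=1$, and the depth is $D$.

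Define $\omega_+,\omega_->0$ by
$$(1+\omega_+)^{-D}=1-\epsilon_1,\qquad(1+\omega_-)^{-D}=\epsilon_1.$$
The pre-trained odds of leaving at a rung are $\omega_+$ for type $+$ and $\omega_-$ for the other types. In its own sorter, a task picks its boundary with probability at least $1-\epsilon_1^2$. Inter-cluster edges have probability $\epsilon_2$. All remaining probabilities are arbitrary and positive.

By linear independence, the equations $x_\ell^\top\mathbf W^{[0]}e_{u,v}=\log\pi(v\mid u,x_\ell)$ have a finite solution. Assumption 1 holds because each boundary has one inter-cluster edge. Assumption 2 holds by the choice of $\omega_\pm$.

From now on, $\Delta_\ell^t(u)$ denotes the change in the log-odds of leaving at rung $u$.

**Lemma 3 (errors on ladders).** *If task $\ell$ has type $+$ and $\mathrm{err}_\ell^t\le\theta<1$, then*
$$\sum_{\text{all rungs }u}e^{\Delta_\ell^t(u)}\le\frac{D\theta}{\epsilon_1(1-\theta)}.\tag{4}$$
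*If task $\ell$ has type $h$, then*
$$\mathrm{err}_\ell^t\ge\prod_{i=1}^D\Big(1+\omega_-e^{\Delta_\ell^t(u_{h,i})}\Big)^{-1}.\tag{5}$$

*Proof.* Success of a type $+$ task requires staying at every rung, so
$$1+\omega_+\sum_ue^{\Delta_\ell^t(u)}\le\prod_u\big(1+\omega_+e^{\Delta_\ell^t(u)}\big)\le\frac1{1-\theta}.$$
Also $1-\epsilon_1=(1+\omega_+)^{-D}\ge1-D\omega_+$, so $\omega_+\ge\epsilon_1/D$. This proves (4). The right side of (5) is the probability of staying throughout ladder $h$, after which the task's terminal is unreachable. ∎

### A.3 The error floor

**Sketch of proof of Theorem 1.**

- Give each ladder an old task whose final logit changes are at most those of the last task, up to a small term.
- Find a ladder on which the last task has reduced its average odds of leaving.
- Apply (5) to the old task that must leave there.

**Main proof of Theorem 1.** Put $g=\gamma/6$ and $\lambda=\log(1/\epsilon_1)$, so that $\lambda/D\le g$. Choose an integer $m\ge2$ with $(2HD)^{H/m}\le1/(1-g)$.

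Take coordinates $o,p_1,\dots,p_H$ and disjoint sets $Q_1,\dots,Q_H$ of $m-1$ further coordinates each. With $S=\{o\}\cup Q_1\cup\dots\cup Q_H$, define
$$A_{2h-1}=S\cup\{p_h,\dots,p_H\},\qquad A_{2h}=Q_h\cup\{p_h\},\qquad A_L=S.$$
The span of these $2H+1$ inputs contains the indicators of all $\{p_h\}$, all $Q_h$ and $\{o\}$, so the inputs are independent. Form the ladder instance in which task $2h-1$ has type $h$ for $1\le h\le H$, and all other tasks have type $+$.

Fix a rung. Every $A_t$ with $t\le2h$ either contains $A_{2h}$ or is disjoint from it, so $w_{2h}$ is constant on $A_{2h}$. No later input contains $p_h$. Hence $w_L(p_h)=\Delta_{2h}^{2h}/m$, and
$$\Delta_{2h-1}^L=\Delta_L^L+\frac1m\sum_{k=h}^H\Delta_{2k}^{2k}.\tag{6}$$

Apply (4) with $\theta=H\epsilon_1/\kappa\le g$. Every task $t$ of type $+$ satisfies
$$\sum_ue^{\Delta_t^t(u)}\le\frac{HD}{\kappa(1-g)}\le2HD.$$
In particular, some ladder $h$ has $\sum_ie^{\Delta_L^L(u_{h,i})}\le D/(\kappa(1-g))$. By (6) and the choice of $m$,
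$$\sum_{i=1}^De^{\Delta_{2h-1}^L(u_{h,i})}\le\frac{D}{\kappa(1-g)^2}.$$

Since $e^y-1\le y/(1-y)$ for $0\le y<1$, we have $D\omega_-=D(e^{\lambda/D}-1)\le\lambda/(1-g)$. Now (5) and $1+y\le e^y$ give
$$\mathrm{err}_{2h-1}^L\ge\exp\Big(-\frac{\lambda}{\kappa(1-g)^3}\Big).$$
Finally, $(1-g)^{-3}\le(1-\gamma/2)^{-1}\le1+\gamma$. ∎

### A.4 Retention under negative hints

**Sketch of proof of Theorem 2.**

- Show that each stage converges to its teacher and preserves all correct transitions (Lemma 4).
- Bound the effect on old routing probabilities by Lemmas 1 and 2.
- Sum the errors over the clusters of a rollout.

In the original SD, each rollout of a mini-batch is paired with an independent, uniformly sampled correct path. The inter-cluster edges of that path form the hint. By the gradient formula of Uemura and Suzuki (2026, Appendix B.2), step $j$ of stage $t$ adds to $\mathbf W$ the term
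$$\eta_j\nu_j(u)\log(1/\epsilon_{\rm rel})\,p(v)\,x_t\Big(e_{u,v}-\sum_{v'}p(v')e_{u,v'}\Big)^{\!\top}\tag{7}$$
for each correct transition $(u,v)$, and makes no other change. Here $p=\pi_{\mathbf W}(\cdot\mid u,x_t)$, the smoothing parameter $\epsilon_{\rm rel}\in(0,1)$ is fixed, and $\nu_j(u)$ is the fraction of the batch whose rollout visits $u$ and whose hint contains $(u,v)$.

For $u\in I_t$, let $\nu_j(u)$ be the fraction of rollouts that visit $u$. The added loss terms affect only edges out of these nodes.

**Lemma 4 (convergence of one stage).** *No step decreases the probability of a correct transition of any task. If stage $t$ runs indefinitely from a finite parameter, then almost surely each correct transition of task $t$ tends to probability one, and $\pi_{\mathbf W}(\cdot\mid u,x_t)\to q_t(\cdot\mid u)$ for all $u\in I_t$.*

*Proof.* The first assertion is due to Uemura and Suzuki. Under input $x_\ell$, the update (7) changes the logit gap between $v$ and any $v'\ne v$ by a nonnegative multiple of $\langle x_\ell,x_t\rangle(1-p(v)+p(v'))$. If the inner product is positive, Assumption 1 makes $(u,v)$ the only possible correct transition of task $\ell$ at $u$.

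At $u\in I_t$ we use the contraction argument for entropy-regularized softmax updates from Mei et al. (2020). Let $\zeta$ be the logit vector under $x_t$ minus $\log q_t(\cdot\mid u)$, centered to have sum zero. The KL gradient in the logits is $J\zeta$, where $J=\operatorname{diag}(p)-pp^\top$. One step therefore maps $\zeta$ to $(I-aJ)\zeta$, with $a=\eta_j\nu_j(u)\|x_t\|^2\le1$.

The symmetric matrix $J$ preserves centered vectors. On such vectors,
$$\min_vp(v)\,\|\zeta\|^2\le\zeta^\top J\zeta=\min_c\sum_vp(v)(\zeta_v-c)^2\le\|\zeta\|^2.$$
Thus a step multiplies $\|\zeta\|$ by at most $1-a\min_vp(v)$. In particular $\zeta$ stays bounded, so $\min_vp(v)$ stays bounded away from zero.

The coverage condition in Assumption 2 lets a rollout go directly from any relevant start to any valid boundary of its cluster. Hence every node of $I_t$ and every valid boundary can be reached from the start using only edges out of $I_t$ and correct transitions. The probabilities of these edges stay bounded away from zero. Each correct transition also appears in the hint with a fixed positive probability.

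It follows that $\mathbb E[\nu_j(u)\mid\text{past}]$ is bounded away from zero at all these nodes. By the conditional Borel–Cantelli lemma for bounded nonnegative variables, $\sum_j\eta_j\nu_j(u)=\infty$ almost surely. This gives $\zeta\to0$ on $I_t$. At a valid boundary, $p(v)$ is nondecreasing. If its limit were below one, (7) would drive all its logit gaps to infinity, a contradiction. ∎

**Main proof of Theorem 2.** Fix $\tau>0$. Use Lemma 4 to choose the stage lengths successively so that, with probability at least $1-\delta$, every stage $t$ ends with two properties:

- each correct transition of task $t$ has probability at least $1-\tau$;
- at each $u\in I_t$, all log-odds under $x_t$ are within $\tau$ of those of $q_t$.

The first property persists through later stages.

Fix an interior node $u$ and two of its successors. Only stages $s$ with $u\in I_s$ change their log-odds, and for these stages (3) gives $|\Delta_s^s|\le\log\kappa+\tau$. Lemmas 1 and 2, applied to this subsequence up to stage $t$, yield
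$$|\Delta_\ell^t|\le\Gamma(\log\kappa+\tau).$$
Each transition at $u$ therefore has at most $(\kappa e^\tau)^\Gamma$ times its pre-trained probability. From any relevant start of task $\ell$, the first boundary is invalid with probability at most $\epsilon_1(\kappa e^\tau)^{D\Gamma}$.

For the current task, the factors in (3) telescope along a path. From a relevant start $v$, the teacher reaches an invalid first boundary with probability
$$\frac{f_t(v)}{\kappa\psi_t(v)}\le\frac{\epsilon_1}{\kappa(1-\epsilon_1)}.$$
The student's probability is at most $e^{D\tau}$ times this.

Now follow a rollout until it reaches its terminal, hits an invalid first boundary, or misses a correct transition. It cannot enter a cluster twice. Indeed, if it left through a valid boundary and returned at a relevant start, coverage would give a path back to that boundary, creating a cycle. The failure probability is therefore at most $K$ times the sum of $\tau$ and the routing bound. Choosing $\tau$ small proves both inequalities. ∎

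### A.5 The exchange lower bound

**Sketch of proof of Theorem 3.**

- Construct inputs with large coefficients (Lemma 5).
- Prepend two tasks so that task 1's own coefficient vanishes (Lemma 6).
- Choose the types so that every gain on a later task harms task 1.
- For $D>1$, use the first three tasks to rule out large compensating changes at individual rungs.

A *seed* is a sequence of finite sets $B_3,\dots,B_L$ whose indicators are linearly independent and each of which meets $B_3$. Its coefficients $c_3,\dots,c_L$ are those of $\mathbf 1_{B_3}$ with respect to this sequence. For any coefficients, write $\Lambda^+=\sum_t\max(c_t,0)$ and $\Lambda^-=\sum_t\max(-c_t,0)$.

**Lemma 5 (two families of seeds).**

1. *For $L\ge3$, there are seeds whose coefficients converge to $c_3=1$ and $c_{L+1-k}=(-1)^{k+1}F_k$ for $1\le k\le L-3$.*
2. *For $N\ge1$ and $L=N^2+N+1$, there are seeds of equal-size sets with $c_3\to1/N$, $\Lambda^+\to(N+1)/2$ and $\Lambda^-\to(N-1)/2$.*

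*Proof of 1.* Put $n=L-3$. Take disjoint blocks $P_0,\dots,P_{n+1}$ with $|P_k|=R^{n+1-k}$, and set
$$S_k=P_k\cup\bigcup_{j>k,\ j-k\text{ odd}}P_j\qquad(0\le k\le n).$$
Let $B_3=S_0$ and $B_{L+1-k}=S_k$ for $1\le k\le n$. The indicators are triangular in the blocks, hence independent. Each $S_k$ contains an odd-indexed block, so it meets $S_0$.

The recursion (2) processes $S_1,\dots,S_n,S_0$ in this order. The residual is constant on each block, and it is bounded independently of $R$ by the proof of Lemma 2. As $R\to\infty$, the block $P_k$ fills a $1-o(1)$ fraction of $S_k$. For $k\ge1$, the coefficient of $S_k$ thus tends to the limiting residual on $P_k$ just before $S_k$ is processed, namely
$$a_k=\mathbf 1\{k\text{ odd}\}-\sum_{1\le j<k,\ k-j\text{ odd}}a_j.$$
This gives $a_1=1$, $a_2=-1$ and $a_k=a_{k-2}-a_{k-1}$, so $a_k=(-1)^{k+1}F_k$. The residual on $P_0$ is still one when $S_0$ is processed, so $c_3\to1$.

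*Proof of 2.* Take a set $U$ whose size is divisible by $N!$. For each $2\le j\le N$, split $U$ into equal parts $Y_{j,1},\dots,Y_{j,j}$. For each part, take new disjoint sets $Z_{j,i}$ and $Y'_{j,i}$ of sizes $(1-1/j)|U|$ and $|U|/j$.

We list the seed in the order in which (2) processes it. For $j=N,\dots,2$ and $i=1,\dots,j$, take first $Y_{j,i}\cup Z_{j,i}$ and then $Z_{j,i}\cup Y'_{j,i}$. Finish with $B_3=U$. This gives $N^2+N-1=L-2$ sets of size $|U|$. Their independence follows by inspecting first the coordinates in each $Y'_{j,i}$ and then those in each $Z_{j,i}$.

Round $j$ begins with residual $j/N$ on $U$. Each of its $j$ pairs has coefficients $1/N$ and $-(1-1/j)/N$, and the round ends with residual $(j-1)/N$ on $U$. The last coefficient is $c_3=1/N$. Therefore
$$\Lambda^+=\frac1N\sum_{j=1}^Nj=\frac{N+1}2,\qquad\Lambda^-=\frac1N\sum_{j=2}^N(j-1)=\frac{N-1}2.$$

Finally, add one new point common to all the sets, so that each meets $B_3$. Independence and equality of sizes persist. The coefficients are continuous functions of the Gram matrix divided by $|U|$, so they converge to the values above as $|U|\to\infty$. ∎

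**Lemma 6 (cancelling the first task's training).** *Given a seed, an integer $m\ge2$ and a nonempty set $T$ of new coordinates, put*
$$A_t=B_t\times[m]\quad(t\ge3),\qquad A_1=T\cup A_3,\qquad A_2=T\cup(B_3\times[m-1]).$$
*These inputs are linearly independent. The coefficients of $x_1$ are $c_1=0$, $c_2=|T|/|A_2|$, and the seed's $c_3,\dots,c_L$. Moreover, every span learner satisfies, for $t\ge3$,*
$$\Delta_1^t=c_2\Delta_2^2+\Delta_3^t,\qquad\langle x_t,w_3\rangle=\frac{|B_t\cap B_3|}{|B_3|}\Delta_3^3.\tag{8}$$

*Proof.* The independent vectors $x_3,\dots,x_L$ vanish on $T$ and are constant on each fibre $\{b\}\times[m]$. The vector $x_1-x_2$ vanishes on $T$ but is not constant on fibres, and $x_1$ does not vanish on $T$. This proves independence.

Steps $L,\dots,3$ of (2) leave the residual equal to one on $T$ and reproduce the seed's recursion on the fibres. After these steps, the seed's residual sums to zero on $B_3$. The full residual therefore sums to $|T|$ on both $A_1$ and $A_2$. Thus $c_2=|T|/|A_2|$. Since $A_2\subset A_1$, subtracting $c_2x_2$ makes the sum on $A_1$ zero, so $c_1=0$.

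The vector $w_2$ is constant on $A_2$, and no later input meets $T$. Hence $\langle\mathbf 1_T,w_t\rangle=c_2\Delta_2^2$, which gives the first identity in (8). For the second, note that $w_3$ sums to $\Delta_3^3/|B_3|$ on each fibre over $B_3$ and vanishes on the other fibres. ∎

**Main proof of Theorem 3.** *The instance.* In case 1, apply Lemma 6 to the first seed family with $m=2$ and $|T|=|B_3|$, so that $c_2=1/2$. The identities $F_1+\dots+F_n=F_{n+2}-1$ and $F_1+F_3+\dots+F_{2k-1}=F_{2k}$ show that, in the limit,
$$\Lambda^++\Lambda^-=F_{L-1}+\tfrac12,\qquad\Lambda^+\ge F_{L-3}+\tfrac32.$$

In case 2, take the largest $N$ with $N^2+N+1\le L$, so that $N>\sqrt L-3/2$. Use the second seed family with $|T|=1$ and $m$ large enough that the norm ratio is at most $\rho$. In the limit, $D\Lambda^++\Lambda^-\ge(D+1)N/2$.

In both cases we can fix inputs, independently of $\epsilon_1$, such that
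$$c_1=0,\qquad c_2,c_3>0,\qquad D\Lambda^++\Lambda^->\beta.\tag{9}$$
From here on, $L$ is the number of tasks actually used. Take the ladder instance with $H=1$, and call its two types $+$ and $-$. Give task $t$ type $+$ if $c_t>0$, and type $-$ otherwise. Task 1 then has type $-$, while tasks 2 and 3 have type $+$. Assume that $\mathrm{err}_t^t\le\epsilon_1/\kappa$ for all $t$.

*Depth one.* The pre-trained odds of the wrong choice at the rung are $\epsilon_1/(1-\epsilon_1)$. After a task's own stage, they are at most $(\epsilon_1/\kappa)/(1-\epsilon_1/\kappa)$, which is smaller by a factor of at least $\kappa$. Thus $\Delta_t^t\le-\log\kappa$ for type $+$, and $\Delta_t^t\ge\log\kappa$ for type $-$.

Lemma 1 and (9) give $\Delta_1^L\le-\beta\log\kappa$. Since $\omega_-\le1/\epsilon_1$, inequality (5) yields
$$\mathrm{err}_1^L\ge\frac{\kappa^\beta\epsilon_1}{1+\kappa^\beta\epsilon_1}.$$

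*General depth: the changes are bounded.* Suppose, for a contradiction, that $\mathrm{err}_\ell^t\le\kappa^\beta\epsilon_1$ for all $\ell\le t$. Asymptotic notation below refers to $\epsilon_1\to0$. Its constants depend on $D,\kappa,\beta$ and the inputs, but not on the learner.

By (4), tasks of type $+$ satisfy $\Delta_\ell^t(u)\le O(1)$ at every rung. By (8), we also have $\Delta_1^t(u)\le O(1)$ for $t\ge3$. Since $1+\omega_-=\epsilon_1^{-1/D}$, inequality (5) implies, for every task of type $-$,
$$\mathrm{err}_\ell^t\ge\epsilon_1\prod_u\big(\epsilon_1^{1/D}+e^{\Delta_\ell^t(u)}\big)^{-1}.\tag{10}$$

Take $\ell=1$ and $t\ge3$. The $D$ factors $\epsilon_1^{1/D}+e^{\Delta_1^t(u)}$ are bounded above, and their product is at least $\kappa^{-\beta}$. Each is therefore bounded away from zero, and $|\Delta_1^t(u)|=O(1)$ for small $\epsilon_1$. The two terms $c_2\Delta_2^2$ and $\Delta_3^t$ in (8) are bounded above and have a bounded sum, so both are bounded.

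For $t\ge4$, we have $\Delta_3^t-\Delta_3^{t-1}=\alpha_t|A_3\cap A_t|$. The intersection is nonempty, so $|\alpha_t|=O(1)$. The second identity in (8) now gives
$$|\Delta_t^t|\le|\langle x_t,w_3\rangle|+\sum_{s=4}^t|\alpha_s|\langle x_s,x_t\rangle=O(1).$$
Thus $|\Delta_t^t(u)|=O(1)$ for all $t\ge2$ and all rungs.

*General depth: the contradiction.* For bounded changes, (10) becomes
$$\mathrm{err}_\ell^t\ge(1-o(1))\,\epsilon_1\exp\Big(-\sum_u\Delta_\ell^t(u)\Big).\tag{11}$$
Every task $t\ge2$ of type $-$ therefore has $\sum_u\Delta_t^t(u)\ge\log\kappa-o(1)$. For type $+$, inequality (4) and the AM–GM inequality give $\sum_u\Delta_t^t(u)\le-D\log\kappa+o(1)$.

Sum Lemma 1 over the rungs. Since $c_1=0$,
$$\sum_u\Delta_1^L(u)\le-(D\Lambda^++\Lambda^-)\log\kappa+o(1).$$
By (9) and (11), $\mathrm{err}_1^L>\kappa^\beta\epsilon_1$ for all sufficiently small $\epsilon_1$, a contradiction. ∎

### A.6 The experimental inputs

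**Proof of Remark 1.** Take the ladder instance with $H=D=1$ and types $-,+,-,+$. Put $\sigma_t=(-1)^{t+1}$, $a_t=\sigma_t\sum_{s\le t}\alpha_s$ and $a_0=0$. The gain in task $\ell$'s correct log-odds is $g_\ell^t=\sigma_\ell\Delta_\ell^t$, where $\Delta_\ell^t=32\sum_{s\le t}\alpha_s+\alpha_\ell$ for $\ell\le t$. Hence
$$g_t^t=33a_t+a_{t-1},\qquad g_{t-1}^t=-32a_t+a_{t-1}+a_{t-2}.$$

An error of at most $\epsilon_1$ requires $g_{t-1}^t\ge0$. This gives $a_2\le a_1/32$, $a_3\le33a_1/1024$ and $a_4\le(a_2+a_3)/32$. An error of at most $\epsilon_1/2$ on task 4 then requires
$$\log2\le g_4^4\le\tfrac{33}{32}a_2+\tfrac{65}{32}a_3\le\tfrac{97}{32768}\,g_1^1.$$
So $g_1^1>337\log2$. The pre-trained odds of the wrong choice are below one, and the claim follows. ∎
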